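\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\unit}{\mathbf{e}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{On the Depth of Hierarchical Community Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the Depth of HCS}
\institute{}
\maketitle

\begin{abstract}
The Hierarchical Community Structure (HCS) of a Boolean formula is the tree obtained by splitting its variable incidence graph according to a partition of maximum modularity, and repeating inside each part until the modularity is zero. Li et al.\ proposed HCS as a step towards explaining the performance of SAT solvers, and their theorem on embedded expanders assumes that the tree has logarithmic depth. Nothing in the definition forces a split to be balanced, so we ask how deep the tree can be.

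We answer this question up to constant factors. Among simple graphs with at most $n$ vertices and clique number at most $\omega$, where $2\le\omega\le n$, the greatest depth is $\Theta(\omega+\log n)$. Thus logarithmic depth is automatic when cliques have size $O(\log n)$, however dense or irregular the graph is. It fails in general: a clique joined to a matching of suitable size has linear depth. The upper bound also holds if every split has modularity within a constant factor of the optimum and cannot be improved by merging two parts.
\end{abstract}

\section{Introduction}

The graphs of industrial SAT instances tend to have high modularity~\cite{AGL}, and modularity is correlated with solver run time~\cite{Newsham}. High modularity does not make a formula easy, however, since a single community can hold a hard subformula~\cite{Mull}. This led Li et al.~\cite{Li} to look inside the communities. They treat each one as a graph in its own right, maximize modularity again, and continue for as long as the communities split. The resulting tree is the \emph{HCS decomposition}.

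\medskip
\noindent{\bf The Depth of the Hierarchy:}
Depth is used in two ways in~\cite{Li}. It is an input to the instance generator, and depth $O(\log n)$ is a hypothesis of the theorem that limits embedded expanders. In an HCS decomposition, though, the depth is determined by a sequence of optimization problems, and it is not clear which values it can take. An optimal partition may have one part containing almost everything. The degrees and the null model are then recomputed on that part, and the same thing may happen again. Can this go on for long? If so, what feature of the graph is responsible?

To our knowledge these questions have not been studied. We show that it can go on for linearly many levels, and that the depth can exceed $O(\log n)$ only in the presence of a clique of comparable size.

\medskip
\noindent{\bf Contributions:}
All graphs are simple and unweighted, and communities of modularity zero are not split.
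\begin{enumerate}
\item {\bf Upper Bound:} Every HCS decomposition of an $n$-vertex graph with clique number $\omega$ has depth $O(\omega+\log n)$. The same holds if each split is a constant-factor approximation that no merger of two parts improves (Theorem~\ref{th:upper}).

\item {\bf Matching Lower Bounds:} A clique joined to a matching of suitable size has depth $\Omega(n)$ (Theorem~\ref{th:linear}). Depth $\Omega(\log n)$ occurs in bipartite graphs of treewidth two and in graphs of bounded degree (Theorem~\ref{th:log}). This also determines the worst-case depth in terms of degeneracy, treewidth and the number of edges (Corollary~\ref{cor:tight}).

\item {\bf Structure of Graphs with Small Modularity:} A graph with $m$ edges, clique number $\omega$ and modularity $Q$ becomes complete multipartite, apart from isolated vertices, after deleting $O(\omega+mQ)$ vertices (Theorem~\ref{th:structure}). This is the main tool for the upper bound.
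\end{enumerate}
The results are stated in Section~\ref{sec:results} and proved in the Appendix.

\section{Preliminaries}

\noindent{\bf Graphs and Formulas:}
We write $H[U]$ for the subgraph of $H$ induced by $U$, and $\omega(H)$ for the number of vertices in a largest clique. The \emph{variable incidence graph} (VIG) of a CNF formula has the variables as its vertices, two of them being adjacent when they share a clause. Every graph is the VIG of a 2-CNF with one clause per edge.

\medskip
\noindent{\bf Modularity:}
Let $H=(V,E)$ have at least one edge, let $W=2|E|$, and let $\vol(S)$ be the sum of the degrees $d(v)$ over $v\in S$. The \emph{modularity}~\cite{NG} of a partition $P$ of $V$ is
\[
Q(P)=\frac1W\sum_{C\in P}\Bigl(2|E(H[C])|-\frac{\vol(C)^2}{W}\Bigr).
\]
Its maximum over all partitions is $Q(H)$, and a partition attaining the maximum is \emph{optimal}. The one-part partition has modularity $0$. We put $Q(H)=0$ if $H$ has no edges. A partition is \emph{separated} if merging two of its parts never increases the modularity. Optimal partitions are separated.

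\section{Hierarchical Community Structure}

\noindent{\bf HCS Decompositions:}
A \emph{hierarchical decomposition} of $G$ is a rooted tree of induced subgraphs, called communities. The root is $G$, and the children of an internal node $H$ are the graphs $H[C]$, where $C$ runs over a partition of $V(H)$. The \emph{depth} is the greatest distance from the root to a leaf. In an \emph{HCS decomposition}~\cite{Li}, a community $H$ is a leaf if $Q(H)=0$, and otherwise it is split by an optimal partition of $H$.

Thus the one-part partition is chosen whenever it is optimal. This convention matters: without it, $K_{t,t}$ could be taken apart one edge at a time by partitions of modularity zero. All other ties may be broken arbitrarily.

\medskip
\noindent{\bf Approximate Decompositions:}
Maximizing modularity is NP-hard~\cite{Brandes}, so we also consider a relaxation. Let $0<\alpha\le1$. A partition $P$ of $H$ is \emph{$\alpha$-admissible} if it is separated and $Q(P)\ge\alpha Q(H)>0$. A decomposition is \emph{$\alpha$-approximate} if the partition at each internal node is $\alpha$-admissible.

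HCS decompositions are $1$-approximate. Repeatedly taking a best two-part partition, while it has positive modularity, gives a $\frac12$-approximate decomposition~\cite{DT}. The Louvain method~\cite{Blondel}, which is used in the experiments of~\cite{Li}, returns separated partitions~\cite{Traag}. It falls under our definition on those runs in which every split achieves the ratio $\alpha$.

\section{Theoretical Results}\label{sec:results}

\paragraph{\bf Bounding the Depth.}
Our main result makes no assumption on the density or the degree sequence.

\begin{theorem}\label{th:upper}
Let $G$ have $n$ vertices, $m\ge1$ edges and clique number $\omega$. Every $\alpha$-approximate decomposition of $G$ has depth
\[
O\bigl(\alpha^{-1}\omega+\alpha^{-3}\log(2m)\bigr),
\]
with an absolute implied constant. In particular, every HCS decomposition of $G$ has depth $O(\omega+\log n)$.
\end{theorem}

The proof follows two quantities down a branch of the tree: the number of edges, and the unnormalized modularity $\beta$ of the best cut. Neither increases, and each can drop by a constant factor only $O(\log n)$ times. The difficulty lies in stretches where both are nearly constant. Each level of such a stretch removes a small set whose own score is comparable to $\beta$.

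We use these sets twice. First, we distribute them over the two sides of a balanced cut of the remaining community. This produces a cut with score above $\beta$, which is impossible, unless $\beta\le\omega$. Second, if the sets lay in a complete multipartite subgraph, their union would have score above $\beta$. So every such stretch removes an obstruction to being complete multipartite. Once $\beta\le\omega$, only $O(\omega)$ disjoint obstructions remain, by the bound that underlies the following theorem.

\begin{theorem}\label{th:structure}
Every graph $G$ with $m$ edges has a set of $O(\omega(G)+mQ(G))$ vertices whose deletion leaves a (possibly empty) complete multipartite graph together with isolated vertices.
\end{theorem}

\paragraph{\bf Lower Bounds on the Depth.}
Both terms in Theorem~\ref{th:upper} are needed. The example for the first term does not depend on how well modularity is optimized.

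\begin{theorem}\label{th:linear}
Let $s\ge3$, and form a graph on $n=14s$ vertices by joining every vertex of $K_{8s}$ to every vertex of a matching with $3s$ edges. Every HCS decomposition of this graph has depth greater than $s/64$. The same is true of any decomposition that splits each community of positive modularity by some partition of positive modularity.
\end{theorem}

\begin{theorem}\label{th:log}
For every $k\ge1$, each of the following classes contains a graph with $2^{O(k)}$ vertices all of whose HCS decompositions have depth at least $k$:
\begin{enumerate}
\item[(a)] bipartite graphs of treewidth at most two;
\item[(b)] graphs of maximum degree at most $2^{28}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:tight}
Let $n\ge4$ and $2\le k\le n$. Among graphs with at most $n$ vertices and clique number at most $k$, the greatest depth of an HCS decomposition is $\Theta(k+\log n)$. The same holds with degeneracy or treewidth in place of clique number, and with maximum degree if $k\ge2^{28}$. Among graphs with at most $m\ge2$ edges, the greatest depth is $\Theta(\sqrt m)$.
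\end{corollary}

\begin{proof}
Each restriction gives $\omega\le k+1$, and $m$ edges give $\omega=O(\sqrt m)$. So the upper bounds follow from Theorem~\ref{th:upper}. For the lower bounds, use Theorem~\ref{th:log} with at most $n$ vertices, and Theorem~\ref{th:linear} with at most $k$, or at most $\sqrt m$, vertices. Two disjoint edges have depth one and cover the small cases. \qed
\end{proof}

\paragraph{\bf Consequences for Boolean Formulas.}
The depth hypothesis in~\cite[Theorem~1]{Li} holds automatically when the VIG has clique number $O(\log n)$. If clauses have width at most $w$ and each variable occurs at most $t$ times, the depth is $O(wt+\log n)$.

It follows that logarithmic depth alone says little about hardness. For fixed $k\ge3$, a random $k$-CNF of constant density has $O(\log n)$ occurrences per variable, and hence logarithmic depth, with high probability. At large constant density, the same formulas require exponential resolution refutations with high probability~\cite{CS}.

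\section{Related Work}

\noindent{\bf Recursive Modularity Maximization:}
Re-examining the communities is a standard response to the resolution limit of modularity~\cite{FB,Granell}, and Li et al.~\cite{Li} brought it to Boolean formulas. They analyze the recursion on a ring of cliques, but give no general bound on its depth. Newman's repeated bisection~\cite{Newman} keeps the null model of the original graph. It is a different process, and our results do not address it.

\medskip
\noindent{\bf Lower Bounds on Modularity:}
Every part $C$ of a partition $P$ satisfies $(\vol(C)/W)^2\le1-Q(P)$. So if all internal nodes have modularity at least $q$, the depth is $O(q^{-1}\log n)$. Agdur, Kam\v{c}ev and Skerman~\cite{AKS} prove that graphs of average degree $\bar d$ have modularity $\Omega(\bar d^{-1/2})$, under conditions on the degree sequence. This route cannot give Theorem~\ref{th:upper}, even for bipartite graphs: $K_{t,t}$ minus an edge has modularity that is positive but $O(t^{-2})$~\cite{MS}.

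\medskip
\noindent{\bf Modularity Near Zero:}
Louf, McDiarmid and Skerman~\cite{LMS} use expansion to characterize when a connected component is split, and when a graph has modularity zero. McDiarmid and Skerman~\cite{MS} study small perturbations of complete and complete multipartite graphs. Ignoring isolated vertices, complete multipartite graphs are exactly the graphs with one positive adjacency eigenvalue~\cite{Smith}, and exactly those with a negative semidefinite modularity matrix~\cite{Bolla}. Theorem~\ref{th:structure} is a stability version of the last statement, with a hypothesis on partitions in place of one on real vectors.

\medskip
\noindent{\bf Techniques:}
We use Newman's modularity matrix~\cite{Newman}, the random merging of parts of Dinh and Thai~\cite{DT}, and the pipage rounding of Ageev and Sviridenko~\cite{AS}.

\section{Conclusions and Future Work}

The worst-case depth of an HCS decomposition is $\Theta(\omega+\log n)$. For formulas without large cliques in their VIG, logarithmic depth is therefore a consequence of the method. Our constants are large, and the results do not predict the small depths measured on benchmarks.

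Two questions remain open. Can $\omega$ in Theorem~\ref{th:upper} be replaced by the size of the largest leaf, for HCS decompositions? This would derive the depth hypothesis of~\cite{Li} from their small-leaf condition. Does the bound hold for the recursive Louvain method with no assumption on its approximation ratio?

\newpage
\section*{Appendix}
\appendix

\section{Proof of the Upper Bound}

\subsection{The Modularity Form}

Let $H=(V,E)$ have at least one edge and adjacency matrix $A$. We identify sets of vertices with their indicator vectors, and write $\one$ for the all-ones vector, $\unit_v$ for a unit vector, and $\bar S=V\setminus S$. For $x,y\in\mathbb R^V$ put $\vol(x)=\sum_v d(v)x_v$, $\mu(x)=\vol(x)/W$, and
\[
A(x,y)=x^{\top}Ay,\qquad B(x,y)=A(x,y)-\frac{\vol(x)\vol(y)}{W}.
\]
We abbreviate $A(x)=A(x,x)$ and $b(x)=B(x,x)$, so that $WQ(P)=\sum_{C\in P}b(C)$. A subscript names the graph when necessary.

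Since $B(\one,\cdot)=0$, adding a multiple of $\one$ to a vector does not change $b$, and $b(S)=b(\bar S)$. Expanding the definitions gives
\begin{align}
b(x)&=A(x-\mu(x)\one)=\min_{t\in\mathbb R}A(x-t\one),\label{eq:min}\\
b(S)&=\frac{A(S)A(\bar S)-A(S,\bar S)^2}{W}.\label{eq:det}
\end{align}
The second identity also appears in~\cite{MS}. If $x=y+\sum_i\xi_iu_i$, where $y$ and the $u_i$ are fixed vectors and the $\xi_i$ are independent random variables, then
\begin{equation}\label{eq:var}
\Ex\, b(x)=b(\Ex x)+\sum_i\Var(\xi_i)\,b(u_i).
\end{equation}

Our potential function is
\[
\beta(H)=\max_{S\subseteq V}b(S).
\]
Considering the partitions $\{S,\bar S\}$ shows that $0\le\beta(H)\le WQ(H)/2$. If $Q(H)>0$ then $\beta(H)>0$. As $W\beta(H)$ is an integer, we then have $1/W\le\beta(H)\le W$.

Merging two parts $C,D$ changes $WQ(P)$ by $2B(C,D)$. So $P$ is separated exactly when $B(C,D)\le0$ for all distinct parts. In that case $b(C)=-\sum_{D\ne C}B(C,D)$ is nonnegative, and $b(C)=b(\bar C)\le\sum_{D\ne C}b(D)$. Hence every part $C$ of a separated partition satisfies
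\begin{equation}\label{eq:sep}
b(C)\ge0,\qquad \sum_{D\ne C}b(D)\ge\tfrac12WQ(P).
\end{equation}

\subsection{Moving Sets Between Levels}

\begin{lemma}\label{lem:extend}
Suppose that $H[U]$ has an edge, and let $y\in[0,1]^U$. Extend $y$ to $\hat y\in[0,1]^V$ by giving every vertex outside $U$ the value
\[
\tau=\frac{\sum_{v\in U}d_H(v)y_v}{\vol_H(U)}.
\]
Then $b_H(\hat y)\ge b_{H[U]}(y)$.
\end{lemma}

\begin{proof}
We have $\mu_H(\hat y)=\tau$, and $\hat y-\tau\one$ vanishes outside $U$. Applying \eqref{eq:min} in both graphs gives $b_H(\hat y)=A_{H[U]}(y-\tau\one)\ge b_{H[U]}(y)$. \qed
\end{proof}

\begin{lemma}\label{lem:step}
Let $C$ be a part of an $\alpha$-admissible partition $P$ of $H$, and suppose that $H'=H[C]$ has an edge. Let $T\subseteq C$ and $\tau=\vol_H(T)/\vol_H(C)$.
\begin{enumerate}
\item[(a)] Some set $T^+$ with $T^+\cap C=T$ has $b_H(T^+)\ge b_{H'}(T)+\alpha\tau(1-\tau)\beta(H)$. In particular, $\beta(H')\le\beta(H)$.
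\item[(b)] $b_{H'}(T)\le(1-\tau)b_H(T)+\tau\beta(H)$.
\item[(c)] Some set $S$ disjoint from $C$ has $b_H(S)\ge\alpha\beta(H)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $WQ(P)\ge2\alpha\beta(H)$, and that $b_H(T+\tau\bar C)\ge b_{H'}(T)$ by Lemma~\ref{lem:extend}.

(a) Add each part $D\ne C$ to $T$ independently with probability $\tau$. By \eqref{eq:var}, the expected value of $b_H$ is $b_H(T+\tau\bar C)+\tau(1-\tau)\sum_{D\ne C}b_H(D)$. Now apply \eqref{eq:sep}.

(b) Add the whole of $\bar C$ with probability $\tau$. Since $b_H(\bar C)\ge0$, equation \eqref{eq:var} gives $(1-\tau)b_H(T)+\tau b_H(T\cup\bar C)\ge b_{H'}(T)$.

(c) Take the union of a uniformly random family of parts. The expected value of $b_H$ is $WQ(P)/4\ge\alpha\beta(H)/2$. Choose an outcome at least this large, and complement it if it contains $C$. \qed
\end{proof}

The clique number enters through the next lemma. A coordinate is \emph{fractional} if it lies strictly between $0$ and $1$.

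\begin{lemma}\label{lem:round}
Let $y\in[0,1]^V$ and $F\subseteq V$. Put $\varepsilon=0$ if $F$ is independent, and $\varepsilon=\omega(H)/4$ otherwise.
\begin{enumerate}
\item[(a)] There is $y'\in[0,1]^V$ that agrees with $y$ outside $F$, has at most one fractional coordinate in $F$, and satisfies $\vol(y')=\vol(y)$ and $b(y')\ge b(y)-\varepsilon$.
\item[(b)] If $y$ has no fractional coordinate outside $F$ and all degrees in $F$ are at most $\Delta$, then some set $S$ agrees with $y$ outside $F$ and has $b(S)\ge b(y)-\varepsilon-\Delta^2/(4W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Set the coordinates of isolated vertices in $F$ to $0$, which changes neither $b$ nor the volume. Given two fractional vertices $u,v\in F$, consider the line through $y$ with direction $\delta=d(v)\unit_u-d(u)\unit_v$. The volume is constant on this line. The line meets the cube in a segment, and at each end of the segment one of $u,v$ is no longer fractional.

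If $u$ and $v$ are nonadjacent then $b(\delta)=0$. So $b$ is affine on the segment, and we can move to one end without decreasing it. Repeat until the fractional vertices of $F$ form a clique $K$. If $F$ is independent, we are done.

Otherwise let $f(y)=b(y)-\sum_{v\in K}y_v(1-y_v)$. For $u,v\in K$, the quadratic coefficient of $f$ along $\delta$ is $b(\delta)+\|\delta\|^2=(d(u)-d(v))^2\ge0$. So $f$ is convex on the segment, and we can continue without decreasing $f$ until at most one fractional vertex remains. Since $b-|K|/4\le f\le b$ on the cube, the loss in $b$ is at most $|K|/4$.

(b) Round the last fractional coordinate $v$ at random, preserving its mean. Use \eqref{eq:var} and $b(\unit_v)=-d(v)^2/W$. \qed
\end{proof}

\subsection{Graphs with Small Modularity}

A \emph{defect} is a set of four vertices $u,v,w,x$ such that $uv$ and $wx$ are edges and $w$ is adjacent to neither $u$ nor $v$. In a graph without defects, nonadjacency is an equivalence relation on the non-isolated vertices. These vertices therefore induce a complete multipartite graph.

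Let $\rho=\rho(H)$ be the largest number of pairwise disjoint defects in $H$. Let $X$ be the union of such a family, so that $|X|=4\rho$. The graph $H-X$ has no defect. It consists of a set $M_0$ of isolated vertices and a complete multipartite graph with classes $M_1,\dots,M_r$, where $|M_1|\ge\dots\ge|M_r|$ and $0\le r\le\omega(H)$. Put $M_j=\emptyset$ for $j>r$, and $J_j=\bigcup_{i>j}M_i$ for $j\ge1$. Each vertex of $M_j\cup J_j$ has at least $|J_j|$ neighbours in that set, so
\begin{equation}\label{eq:multi}
A(M_j\cup J_j)\ge(|M_j|+|J_j|)\,|J_j|\ge|J_j|^2\qquad(j\ge1).
\end{equation}
We keep this notation in the next two lemmas, and write $\beta=\beta(H)$ and $\omega=\omega(H)$.

\begin{lemma}\label{lem:defects}
$\rho\le760(\beta+\omega)$.
\end{lemma}

\begin{proof}
Assume $\rho\ge1$. We reduce to a subgraph with at most $8\rho$ vertices, and then round a vector built from the defects.

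\emph{Step 1: a bound from matchings.} Suppose a graph $K$ has a matching with $\nu\ge1$ edges, and let $k=\lfloor\nu^2/W_K\rfloor\le\nu$. The $k$ matching edges of least volume cover a set $S$ with $\vol_K(S)\le kW_K/\nu$. So $b_K(S)\ge2k-k^2W_K/\nu^2\ge k$, and $\nu^2/W_K\le\beta(K)+1$. The set $X$ contains a matching with $2\rho$ edges. Hence every induced subgraph $K$ of $H$ that contains $X$ satisfies
\begin{equation}\label{eq:match}
16\rho^2/W_K\le4\beta(K)+4.
\end{equation}

\emph{Step 2: removing classes.} Let $H_0=H$ and $H_j=H[X\cup J_j]$ for $j\ge1$. Let $s\ge1$ be least with $|J_s|\le4\rho$; then $s\le\omega$. The vertices removed from $H_{j-1}$ to obtain $H_j$ form an independent set, namely $M_0\cup M_1$ if $j=1$ and $M_j$ otherwise. Their degrees in $H_{j-1}$ are at most $4\rho+|J_j|$. Extend a set attaining $\beta(H_j)$ by Lemma~\ref{lem:extend}, and round it by Lemma~\ref{lem:round}(b). This gives
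\[
\beta(H_j)\le\beta(H_{j-1})+\frac{(4\rho+|J_j|)^2}{4W_{H_{j-1}}}.
\]
For $j<s$ the last term is at most $1$, by \eqref{eq:multi}. So $\beta(H_{s-1})\le\beta+\omega$. For $j=s$ it is at most $16\rho^2/W_{H_{s-1}}$, and \eqref{eq:match} gives $\beta(H_s)\le5(\beta+\omega)+4$.

\emph{Step 3: using the defects.} Let $O=\{u,v,w,x\}$ be one of the chosen defects, and let $a\in\{0,1,2\}$ be the number of edges from $x$ to $\{u,v\}$. For $(y_u,y_v,y_w,y_x)=(1,1,0,\frac12)$ we compute
\[
b_{H[O]}(y)=2+a-\frac{(5+3a)^2}{16+8a}\in\Bigl\{\frac7{16},\frac13,\frac7{32}\Bigr\}.
\]
Extend $y$ to $H_s$ by Lemma~\ref{lem:extend} and subtract $\tau\one$. The resulting vector $z_O$ is supported on $O$, has entries in $[-1,1]$, and has $b_{H_s}(z_O)\ge1/5$. With independent uniform signs, the vector $\frac12\one+\frac12\sum_O\pm z_O$ has entries in $[0,1]$. By \eqref{eq:var}, its expected value of $b_{H_s}$ is at least $\rho/20$.

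All degrees in $H_s$ are at most $8\rho$. Lemma~\ref{lem:round}(b) and \eqref{eq:match} now give
\[
\frac{\rho}{20}\le\beta(H_s)+\frac\omega4+\frac{16\rho^2}{W_{H_s}}
\le5\beta(H_s)+\frac\omega4+4\le25(\beta+\omega)+\frac\omega4+24.
\]
As $\omega\ge2$, this is at most $38(\beta+\omega)$. \qed
\end{proof}

Theorem~\ref{th:structure} follows by deleting $X$, since $\beta(G)\le mQ(G)$; the edgeless case is trivial.

The next lemma finds a balanced cut whose score is not too negative, provided that no single vertex meets nearly all the edges.

\begin{lemma}\label{lem:balanced}
There is an absolute constant $c\ge1$ with the following property. If $H-v$ has at least $W/32$ edges for every vertex $v$, then some set $S$ satisfies
\[
\min\{\vol(S),\vol(\bar S)\}\ge W/64\qquad\text{and}\qquad b(S)\ge-c(\beta+\omega).
\]
\end{lemma}

\begin{proof}
Let $J=J_1$, $Y=X\cup J$ and $I=\bar Y=M_0\cup M_1$. The set $I$ is independent, so $Y$ meets every edge and $\vol(Y)\ge W/2$.

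\emph{Step 1: rounding $Y$.} Apply Lemma~\ref{lem:round}(a) to $\frac12\one$ with $F=Y$. We obtain a vector $y$ with $b(y)\ge-\omega/4$, and a vertex $v\in Y$ such that $y$ is $0/1$-valued on $Y\setminus\{v\}$. Replacing $y$ by $\one-y$ if necessary, assume $y_v\ge1/2$. Let $Y_i=\{u\in Y\setminus\{v\}:y_u=i\}$ for $i=0,1$. Volume was preserved, so
\[
\vol(Y_1)+y_vd(v)=\vol(Y_0)+(1-y_v)d(v)=\tfrac12\vol(Y).
\]
In particular $\vol(Y_0)\ge\vol(Y_1)$. Since $Y\setminus\{v\}$ meets every edge of $H-v$, we get
\begin{equation}\label{eq:sides}
\vol(Y_0)\ge W/64,\qquad\vol(Y_1\cup\{v\})\ge W/4.
\end{equation}

\emph{Step 2: rounding $v$ and $I$.} Rounding $v$ alone could be expensive, so we move $I$ with it. Let $p=d(v)/\vol(Y)\le1$ and $\delta=\unit_v+pI$. The vector $\delta-p\one=\unit_v-pY$ has volume zero, so
\[
b(\delta)=A(\unit_v-pY)\ge-2p|Y|.
\]
For $\xi\in\{0,1\}$ let $y^\xi=y+(\xi-y_v)\delta$. This vector is $0/1$-valued on $Y$, and on $I$ it has the constant value $(\vol(Y_1)+\xi d(v))/\vol(Y)\in[0,1]$. Round it to a set $S_\xi$ by Lemma~\ref{lem:round}(b), with $F=I$ and $\Delta=|Y|$. Applying \eqref{eq:var} to a random $\xi$ with mean $y_v$ gives
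\[
y_v\,b(S_1)+(1-y_v)\,b(S_0)\ge-\kappa,\qquad\text{where }\
\kappa=\frac\omega4+\frac{p|Y|}2+\frac{|Y|^2}{4W}.
\]
Since $b(S_0)\le\beta$ and $y_v\ge1/2$, we have $b(S_1)\ge-2\kappa-\beta$. The set $S_1$ contains $Y_1\cup\{v\}$ and avoids $Y_0$, so it has the required balance by \eqref{eq:sides}.

\emph{Step 3: bounding $\kappa$.} We have $|X|\le W$, and $|J|^2\le W$ by \eqref{eq:multi}. So $|Y|^2/W\le2|X|+2$. Also $p|Y|\le|X|+p|J|$, and $|X|=O(\beta+\omega)$ by Lemma~\ref{lem:defects}. It therefore suffices to prove that
\[
p|J|\le2|X|+4+\beta.
\]
This is clear if $|J|\le2|X|$, so assume $|J|>2|X|$. Let $R=M_1\cup J$ and $N=|R|$. By \eqref{eq:multi}, $2\vol(Y)\ge W\ge A(R)\ge N|J|$. Hence $p|J|\le2d(v)/N$, and we are done if $d(v)\le(|X|+2)N$.

Suppose that $d(v)>(|X|+2)N$. A vertex of $J$ has at most $N+|X|\le2N$ neighbours, so $v\in X$, and in particular $|X|\ge4$. More than $|X|N$ neighbours of $v$ lie outside $R$, and every edge leaving $R$ ends in $X$. Thus
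\[
A(\bar R)\ge2|X|N,\qquad A(R)\ge2|X|N,\qquad A(R,\bar R)\le|X|N.
\]
Let $a\le a'$ be the two numbers $A(R)$ and $A(\bar R)$. Then $A(R,\bar R)\le a/2$ and $W\le3a'$. By \eqref{eq:det},
\[
\beta\ge b(R)\ge\frac{3aa'/4}{3a'}=\frac a4\ge\frac{|X|N}2\ge p|J|,
\]
as required. \qed
\end{proof}

\subsection{Counting the Levels}

Fix an $\alpha$-approximate decomposition of $G$, and now write $\omega=\omega(G)$. With $c$ from Lemma~\ref{lem:balanced}, put
\[
L=\lceil512(c+1)/\alpha\rceil,\qquad\eta=\frac{\alpha}{16L}.
\]
A \emph{window} is a sequence $H_0,\dots,H_L$ of internal nodes, each a child of the previous one. We write $V_i,W_i,\vol_i,b_i,\beta_i$ for the quantities belonging to $H_i$. By Lemma~\ref{lem:step}(a), $\beta_0\ge\dots\ge\beta_L>0$. The window is \emph{slow} if
\[
W_L\ge(1-\eta)W_0\qquad\text{and}\qquad\beta_L\ge\beta_0/2.
\]
In a slow window, Lemma~\ref{lem:step}(c) provides pairwise disjoint sets $T_0,\dots,T_{L-1}$ with
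\begin{equation}\label{eq:T}
T_i\subseteq V_i\setminus V_{i+1},\qquad b_i(T_i)\ge\alpha\beta_0/4.
\end{equation}

\begin{lemma}\label{lem:small}
In a slow window, $\beta_L\le\omega$.
\end{lemma}

\begin{proof}
We first check that Lemma~\ref{lem:balanced} applies to $H_L$. Suppose that $H_L-v$ has fewer than $W_L/32$ edges for some $v\in V_L$. Then the number $e$ of edges of $H_0-v$ is at most $W_0/32+\eta W_0/2\le W_0/16$. Let $U$ be the set of non-isolated vertices of $H_0-v$. We have $A(U)=2e$ and $\vol_0(U)\le2e+|U|\le4e$, so
\[
\beta_0\ge b_0(U)\ge2e-16e^2/W_0\ge e.
\]
On the other hand, the sets $T_i$ are disjoint and avoid $v$. So $2e\ge\sum_iA(T_i)\ge L\alpha\beta_0/4>2\beta_0$, a contradiction.

Take $S\subseteq V_L$ from Lemma~\ref{lem:balanced}, and extend it to $H_{L-1},\dots,H_0$ in turn by Lemma~\ref{lem:step}(a). At every step the current set contains $S$ and avoids $V_L\setminus S$. Both of these have volume at least $W_L/64\ge W_0/128$ in every $H_i$. Thus $1/128\le\tau\le127/128$, and each step gains at least $\alpha\beta_L/256$. We conclude that
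\[
2\beta_L\ge\beta_0\ge-c(\beta_L+\omega)+\frac{L\alpha\beta_L}{256}\ge(c+2)\beta_L-c\omega,
\]
which gives $\beta_L\le\omega$. \qed
\end{proof}

\begin{lemma}\label{lem:consume}
In a slow window, $Z=V_0\setminus V_L$ contains a defect.
\end{lemma}

\begin{proof}
We first transfer \eqref{eq:T} to $H_0$. For $j<i$,
\[
\frac{\vol_j(T_i)}{\vol_j(V_{j+1})}\le\frac{W_0-W_L}{W_L}\le2\eta.
\]
By Lemma~\ref{lem:step}(b), $b_j(T_i)\ge b_{j+1}(T_i)-2\eta\beta_0$ whenever the right side is positive. As $2\eta L=\alpha/8$, downward induction on $j$ gives
\[
b_0(T_i)\ge\gamma:=\alpha\beta_0/8\qquad\text{for all }i.
\]

Suppose that $Z$ contains no defect. Then the non-isolated vertices of $G[Z]$ induce a complete multipartite graph, with classes $Z_1,\dots,Z_q$, say. For $T\subseteq Z$ define
\[
\ell(T)=\sum_{a=1}^q|T\cap Z_a|,\qquad
\psi(T)=\Bigl(|T\cap Z_1|,\dots,|T\cap Z_q|,\frac{\vol_0(T)}{\sqrt{W_0}}\Bigr).
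\]
For $T,T'\subseteq Z$ we have $B_{H_0}(T,T')=\ell(T)\ell(T')-\langle\psi(T),\psi(T')\rangle$. In particular $\ell(T_i)\ge(\gamma+\|\psi(T_i)\|^2)^{1/2}$. The Cauchy--Schwarz inequality for the vectors $(\sqrt\gamma,\psi(T_i))$ and $(\sqrt\gamma,\psi(T_j))$ now gives $B_{H_0}(T_i,T_j)\ge\gamma$ for all $i,j$. Hence
\[
b_0(T_0\cup\dots\cup T_{L-1})\ge L^2\gamma>\beta_0,
\]
contrary to the definition of $\beta_0$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:upper}]
Consider a root-to-leaf path of length $h\ge1$. Its $h$ internal nodes contain $\lfloor(h-1)/L\rfloor$ successive windows, each starting where the previous one ends. Along these nodes, $W$ and $\beta$ are nonincreasing and lie between $1/(2m)$ and $2m$. Across a window that is not slow, either $W$ is multiplied by less than $1-\eta$ or $\beta$ is multiplied by less than $1/2$. So there are $O(\eta^{-1}\log(2m))$ such windows.

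If there is a slow window, let $H$ be the last node of the first one. Lemma~\ref{lem:small} gives $\beta(H)\le\omega$, so $\rho(H)\le1520\,\omega$ by Lemma~\ref{lem:defects}. By Lemma~\ref{lem:consume}, each later slow window removes a defect of $H$, and these defects are pairwise disjoint. Hence there are at most $1+1520\,\omega$ slow windows.

Altogether $h=O(L\omega+L\eta^{-1}\log(2m))$. Since $L=O(\alpha^{-1})$ and $\eta^{-1}=O(\alpha^{-2})$, the theorem follows. \qed
\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{Linear Depth}

\begin{proof}[of Theorem~\ref{th:linear}]
Let $H$ be obtained from the graph by deleting at most $s$ vertices. We claim that $Q(H)>0$, and that every partition of $H$ with positive modularity has a part that misses fewer than $64$ vertices of $H$. Following these parts from the root, we then find an internal node at every level $i\le s/64$, which proves the theorem.

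Let $K$ and $R$ be the remaining vertices of the clique and of the matching. Put $N=|K|\in[7s,8s]$ and $p=|R|\in[5s,6s]$. Some matching edge survives, and its two ends form a set $S$ with $b(S)=2-4(N+1)^2/W$. This is positive, because $W\ge N(N-1)+2Np$ and $2p-N\ge2s\ge6$ give
\[
W-2(N+1)^2\ge N(2p-N-5)-2>0.
\]
So $Q(H)>0$.

The graph $H[R]$ has maximum degree at most one. Therefore every vector $z$, with restrictions $z_K$ and $z_R$, satisfies
\[
A(z)\le\Bigl(\sum_vz_v\Bigr)^2-\|z_K\|^2-\Bigl(\sum_{v\in R}z_v\Bigr)^2+\|z_R\|^2.
\]
Let $P$ have positive modularity. For $C\in P$ put $\sigma_C=|C\cap K|/N$, $\varphi_C=|C\cap R|/p$ and $t=|C|/(N+p)$. The vector $z=C-t\one$ has coordinate sum zero, and
\begin{gather*}
\|z_K\|^2\ge N\sigma_C(1-\sigma_C),\qquad
\|z_R\|^2=p\varphi_C(1-\varphi_C)+p(\varphi_C-t)^2,\\
\sum_{v\in R}z_v=p(\varphi_C-t),\qquad
\varphi_C-t=\frac{N}{N+p}(\varphi_C-\sigma_C).
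\end{gather*}
Since $N/(N+p)\ge7/13$ and $p\ge15$, we have $p(p-1)N^2/(N+p)^2\ge p^2/4$. By \eqref{eq:min},
\[
b(C)\le A(z)\le p\varphi_C(1-\varphi_C)-N\sigma_C(1-\sigma_C)-\tfrac14p^2(\varphi_C-\sigma_C)^2.
\]

Regard $\sigma$ and $\varphi$ as probability vectors indexed by $P$, and let $u=p\|\varphi-\sigma\|$. Sum the last inequality over $C$. Using $\|\sigma\|^2-\|\varphi\|^2\le2\|\varphi-\sigma\|$ and $N-p\ge s$, we obtain
\[
0<WQ(P)\le-s\bigl(1-\|\sigma\|^2\bigr)+2u-u^2/4.
\]
It follows that $u<8$ and $1-\|\sigma\|^2<4/s$. Choose $C$ with $\sigma_C$ largest, so that $\sigma_C\ge\|\sigma\|^2$. The number of vertices outside $C$ is
\[
N(1-\sigma_C)+p(1-\varphi_C)\le(N+p)(1-\sigma_C)+u<56+8=64.
\]
This proves the claim. \qed
\end{proof}

\subsection{Logarithmic Depth in Sparse Graphs}

In both constructions, $G_k$ has nested vertex sets $V_0\subset\dots\subset V_k=V(G_k)$ with $G_k[V_i]=G_i$. We put $V_{-1}=\emptyset$. It suffices to show, for $k\ge1$, that $\{V_{k-1},\,V_k\setminus V_{k-1}\}$ is the only optimal partition of $G_k$.

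We use two known facts about an optimal partition of a graph without isolated vertices~\cite{Brandes}. Each part is connected, since splitting a disconnected part increases the modularity. No part is a single vertex, by \eqref{eq:sep}.

\begin{proof}[of Theorem~\ref{th:log}(a)]
Take hubs $h_0,\dots,h_k$ and disjoint sets $N_0,\dots,N_k$ of further vertices, with $|N_i|=10^i$. Join every vertex of $N_i$ to $h_i$ and, if $i<k$, to $h_{i+1}$. This graph $G_k$ is bipartite and has treewidth at most two. Let $V_i=\bigcup_{j\le i}(\{h_j\}\cup N_j)$. Then $W\ge2\cdot10^k$, and for $i<k$,
\[
\vol(V_i)=3\cdot10^i+4\sum_{j<i}10^j\le4\cdot10^i.
\]

Let $P$ be optimal. Every vertex of $N_i$ shares its part with an adjacent hub, and the hubs in any one part are consecutive. Call $i$ a \emph{break} if $h_i$ and $h_{i+1}$ lie in different parts.

If $k-1$ is not a break, then all parts except that of $h_k$ lie in $V_{k-2}$. By \eqref{eq:sep}, $WQ(P)\le2\vol(V_{k-2})\le8\cdot10^{k-2}$. But
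\[
b(V_{k-1})\ge2\cdot10^{k-1}-\frac{16\cdot10^{2k-2}}{2\cdot10^k}>10^{k-1},
\]
so $P$ would not be optimal. Hence $k-1$ is a break.

Suppose that $i<k-1$ is another break. The parts $C\ni h_i$ and $D\ni h_{i+1}$ lie in $V_i$ and $V_{k-1}$ respectively, and $10^i$ edges join them. Thus
\[
B(C,D)\ge10^i-\frac{16\cdot10^{i+k-1}}{2\cdot10^k}>0,
\]
although $P$ is separated.

So $P$ has two parts, and one of them, $C$, is $V_{k-1}$ minus a subset of $N_{k-1}$. Exactly $10^{k-1}$ edges leave $C$, so $b(C)=\vol(C)-\vol(C)^2/W-10^{k-1}$. This is strictly increasing in $\vol(C)$ for $\vol(C)\le W/2$, and $\vol(V_{k-1})\le W/2$. Therefore $C=V_{k-1}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:log}(b)]
Let $g=2^{10}$, $\Delta=g^3/8=2^{27}$ and $n_i=2\Delta g^i$. For every $j\ge0$, repeated 2-lifts of $K_{\Delta,\Delta}$ give a simple $\Delta$-regular graph on $2\Delta\cdot2^j$ vertices whose second largest eigenvalue is at most $2\sqrt{\Delta-1}$~\cite{MSS}. Place such a graph on a \emph{layer} $U_i$ of $n_i$ vertices, for $0\le i\le k$. By the spectral bound on cuts~\cite{HLW}, a subset of $U_i$ of size $xn_i$ sends at least $(\Delta-2\sqrt\Delta)\,n_ix(1-x)$ edges to the rest of $U_i$.

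Join $U_i$ to $U_{i+1}$ by disjoint copies of $K_{g,g^2}$, so that each vertex of $U_i$ gains $g^2$ neighbours and each vertex of $U_{i+1}$ gains $g$. Call the result $G_k$, and let $V_i=U_0\cup\dots\cup U_i$. All vertices of $U_i$ have the same degree $\Delta+c_i$, where $c_i\le g^2+g<\Delta/100$ and $c_k=g$. Consequently $\vol(V_i)\le2\Delta n_i$ and $\Delta n_k\le W\le2\Delta n_k$. This gives
\[
\mu(U_i)\le2/g\quad(i<k),\qquad\mu(U_k)\le1-1/(2g).
\]

Let $P$ be optimal. We first show that it splits no layer. Put $x_i(C)=|C\cap U_i|/n_i$ and $\theta_i=\sum_{C\in P}x_i(C)(1-x_i(C))$. Independently for each $i$, move all of $U_i$ into a random part, choosing $C$ with probability $x_i(C)$. The effects are as follows.
\begin{itemize}
\item The edges inside $U_i$ increase $\sum_CA(C)$ by at least $(\Delta-2\sqrt\Delta)n_i\theta_i$.
\item In expectation $n_i\theta_i$ vertices of $U_i$ change part. Each decreases $\sum_CA(C)$ by at most $2c_i$ through its edges to other layers.
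\item The expected volume of each part is unchanged. Summing variances, $\sum_C\vol(C)^2$ increases by $\sum_i\vol(U_i)^2\theta_i$ in expectation.
\end{itemize}
So the expected change in $WQ(P)$ is at least
\[
\sum_in_i\theta_i\Bigl(\Delta-2\sqrt\Delta-2c_i-(\Delta+c_i)\mu(U_i)\Bigr).
\]
For $i<k$ the bracket exceeds $\Delta/2$. For $i=k$ it is at least $\Delta/(2g)-2\sqrt\Delta-3g>0$. Optimality forces $\theta_i=0$ for all $i$. Since parts are connected, each is a union of consecutive layers.

Call $i$ a break if $U_i$ and $U_{i+1}$ lie in different parts. If $k-1$ is not a break, then \eqref{eq:sep} gives $WQ(P)\le2\vol(V_{k-2})\le4\Delta n_{k-1}/g$. This contradicts optimality, because $b(V_{k-1})\ge(1-4/g)\Delta n_{k-1}$. If $i<k-1$ is another break, the parts $C\supseteq U_i$ and $D\supseteq U_{i+1}$ lie in $V_i$ and $V_{k-1}$ respectively. Then
\[
B(C,D)\ge g^2n_i-\frac{(2\Delta n_i)(2\Delta n_{k-1})}{\Delta n_k}=\frac{g^2n_i}{2}>0,
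\]
although $P$ is separated. Hence $P=\{V_{k-1},U_k\}$. \qed
\end{proof}

\end{document}
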